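\documentclass[reqno,11pt]{amsart}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{times}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Det}{\operatorname{Det}_{M}}
\newcommand{\Pf}{\operatorname{Pf}}

\begin{document}
\title{On the existence of Pfaffian random point fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\textbf{Abstract}
\end{center}

\begin{quotation}
Kargin proved that a kernel with an orthonormal expansion in real quaternion
eigenfunctions and with summable eigenvalues in $[0,1]$ defines a Pfaffian
point field. We give a short proof in which all of the algebra comes from one
step of Gaussian elimination. The same proof covers complexified
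eigenfunctions under Kargin's complete positivity condition, and it removes
the finite-rank assumption that he made in that case. We also recover his
Cauchy-Binet formula and his CLT for finite-rank kernels with eigenvalues in
$[0,1]$.
\end{quotation}

\bigskip

\section{Introduction}

The correlation functions of a determinantal point field are the principal
minors of a kernel. By the theorem of Macchi \cite{macchi75} and Soshnikov
\cite{soshnikov00}, a Hermitian trace class kernel defines such a field
exactly when its eigenvalues lie in $[0,1]$. Pfaffian point fields, which
include the eigenvalues of the orthogonal and symplectic random matrix
ensembles \cite{dyson70}, arise when the kernel takes quaternion values.
Kargin \cite{kargin14} found sufficient conditions for their existence, and
the purpose of this paper is to simplify the proof. We begin with notation.

A \emph{quaternion} is an expression
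$q=q_{0}+q_{1}\mathbf{i}+q_{2}\mathbf{j}+q_{3}\mathbf{k}$ with complex
coefficients. It is a \emph{real quaternion} if the coefficients are real. We
put $q^{\ast}=q_{0}-q_{1}\mathbf{i}-q_{2}\mathbf{j}-q_{3}\mathbf{k}$. This
operation is complex linear, it reverses products, and
$qq^{\ast}=q^{\ast}q$. For matrices we put $(A^{\ast})_{ij}=(A_{ji})^{\ast}$,
and $A$ is \emph{self-dual} if $A^{\ast}=A$. The Moore-Dyson determinant
$\Det A$ of a self-dual matrix is a complex number, equal to the Pfaffian of
an associated antisymmetric matrix (see Appendix).

Let $(\Lambda,\mu)$ be a $\sigma$-finite measure space. A quaternion kernel on
$\Lambda$ is self-dual if $K(y,x)=K(x,y)^{\ast}$, and then we write
\begin{equation*}
R_{m}[K](x_{1},\ldots,x_{m})=\Det\big(K(x_{i},x_{j})\big)_{1\leq i,j\leq m},
\qquad R_{0}[K]=1.
\end{equation*}
The kernel is \emph{positive} if all the functions $R_{m}[K]$ are
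non-negative.

\begin{definition}
A random collection of points $X_{1},X_{2},\ldots$ in $\Lambda$, finite or
countable, is a \emph{Pfaffian point field with kernel} $K$ if its correlation
functions are $R_{m}[K]$. That is, for all $m\geq1$ and all measurable
$f\geq0$,
\begin{equation}
\mathbb{E}\sum_{i_{1},\ldots,i_{m}\text{ distinct}}
f(X_{i_{1}},\ldots,X_{i_{m}})=\int_{\Lambda^{m}}f\,R_{m}[K]\,d\mu^{m}.
\label{def_field}
\end{equation}
\end{definition}

In the terminology of \cite{kargin14}, a kernel has a \emph{diagonal form} if
it is given by a finite or almost everywhere convergent sum
\begin{equation}
K(x,y)=\sum_{k}\lambda_{k}u_{k}(x)u_{k}^{\ast}(y),\qquad
\int_{\Lambda}u_{k}^{\ast}u_{l}\,d\mu=\delta_{kl},  \label{diagonal_form}
\end{equation}
with scalars $\lambda_{k}$ and quaternion functions $u_{k}$. The same sum
defines $K(x,x)$. For a finite set of indices $I$, let
\begin{equation*}
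K_{I}(x,y)=\sum_{k\in I}u_{k}(x)u_{k}^{\ast}(y),\qquad
\lambda_{I}=\prod_{k\in I}\lambda_{k}.
\end{equation*}
The form (\ref{diagonal_form}) is \emph{completely positive} if every $K_{I}$
is positive.

\begin{theorem}
\label{theorem_main}
Let $K$ have the diagonal form (\ref{diagonal_form}), with
$\lambda_{k}\in[0,1]$ and $\sum_{k}\lambda_{k}<\infty$. Assume that either

\emph{(a)} the functions $u_{k}$ take real quaternion values, or

\emph{(b)} the form is completely positive.

\noindent Then each $K_{I}$ is the kernel of a Pfaffian point field
$\mathcal{X}_{I}$ with exactly $|I|$ points. Let $S$ be a random set,
independent of these fields, that contains each index $k$ independently with
probability $\lambda_{k}$. Then $S$ is almost surely finite, and
$\mathcal{X}_{S}$ is a Pfaffian point field with kernel $K$. Its expected
number of points is $\sum_{k}\lambda_{k}$.
\end{theorem}

Case (a) consists of Theorems 1.3 and 1.5 in \cite{kargin14}. (We use the
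numbering of the arXiv version.) For finitely many $\lambda_{k}$, case (b)
consists of Theorems 1.4 and 1.6 there. The extension of (b) to summable
sequences was anticipated, without proof, in the remark after Theorem 1.4.

The second result is a version of Theorems 1.8 and 1.9 in \cite{kargin14}, and
it does not require a diagonal form. We say that a self-dual kernel has
\emph{finite rank} if it is a finite sum of products $f(x)g(y)$ of quaternion
functions with square-integrable coefficients. Such a kernel acts on
$L^{2}(\Lambda;\mathbb{C}^{2})$ through the $2$-by-$2$ representation of
quaternions. The non-zero eigenvalues of this operator, listed with algebraic
multiplicity, come in pairs
$\lambda_{1},\lambda_{1},\ldots,\lambda_{r},\lambda_{r}$ (see Appendix). We
call $\lambda_{1},\ldots,\lambda_{r}$ the eigenvalues of the kernel.

\begin{theorem}
\label{theorem_number}
Let $\mathcal{N}$ be the number of points in a Pfaffian point field whose
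kernel has finite rank and eigenvalues $\lambda_{1},\ldots,\lambda_{r}$. Then
\begin{equation}
\mathbb{E}e^{it\mathcal{N}}=\prod_{k=1}^{r}\big(1+(e^{it}-1)\lambda_{k}\big).
\label{char_function}
\end{equation}
For a sequence of such fields with all eigenvalues in $[0,1]$ and with
$\operatorname{Var}\mathcal{N}_{n}\to\infty$, the variables
$(\mathcal{N}_{n}-\mathbb{E}\mathcal{N}_{n})/
\sqrt{\operatorname{Var}\mathcal{N}_{n}}$ converge in distribution to the
standard Gaussian law.
\end{theorem}

The mixture in Theorem \ref{theorem_main} is an idea of Hough, Krishnapur,
Peres and Vir\'{a}g (Theorem 7 in \cite{hkpv06}), and we keep it. To carry it
over to quaternions, Kargin uses four separate tools. The first is a
Cauchy-Binet formula. He proves it by finding cancellations among eight
classes of permutations in a Pfaffian, and he inserts weights by means of the
Study determinant. The second is the spectral theory of quaternion matrices,
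which gives positivity. The third is the integration lemma of Dyson
\cite{dyson70}, which is quoted. The fourth is a tail estimate for the passage
to infinite rank.

Parts of this can be obtained in other ways. The Cauchy-Binet formula is a
special case of the minor summation formula of Ishikawa and Wakayama
\cite{iw95}, and a version for real quaternions is Theorem 5.1 of Pendavingh
and van Zwam \cite{pvz13}. These results replace only the first tool. A
quaternion form of the Macchi-Soshnikov criterion appears in Kassel
\cite{kassel15}, and Kassel and L\'{e}vy \cite{kl22} develop the theory for
finite-dimensional spaces over the real quaternions.

In our proof the first three tools are replaced by a single lemma, and the
fourth is not needed. The starting point is the Schur complement formula for a
pivot $c$. This formula is well known. For complexified quaternions it is
identity (2.1) of Bufetov, Cunden and Qiu \cite{bcq21}, who use it to compute
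Palm measures. We observe that the Schur complement involves $1/c$ while the
determinant has no pole at $c=0$, and this forces $\Det$ to be affine along
matrices of rank one. The Cauchy-Binet formula is then the list of monomials
of a multi-affine polynomial, and Dyson's lemma is Euler's identity for
homogeneous functions. For ordinary determinants the affine property is the
classical matrix determinant lemma, and its use in averaging over rank-one
terms is familiar from the work of Marcus, Spielman and Srivastava
\cite{mss15}.

Section \ref{section_elimination} contains the lemma and its algebraic
consequences. Theorem \ref{theorem_main} is proved in Section
\ref{section_existence} and Theorem \ref{theorem_number} in Section
\ref{section_number}. The appendix recalls the relation between $\Det$ and the
Pfaffian, which is the only result about quaternion determinants that we
quote.

\section{Elimination and the Cauchy-Binet formula}
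\label{section_elimination}

We use three basic properties of $\Det$, which are read off from the Pfaffian
in Appendix.

\begin{itemize}
\item[(D1)] On the complex vector space of self-dual $m$-by-$m$ matrices,
$\Det$ is a homogeneous polynomial of degree $m$. For $m=0$ it equals $1$.

\item[(D2)] $\Det\big(\mathrm{diag}(A,c)\big)=c\Det A$ for $c\in\mathbb{C}$.

\item[(D3)] $\Det(T^{\ast}AT)=\Det A$ if $T$ is a permutation matrix, or a
triangular quaternion matrix with ones on the diagonal.
\end{itemize}

For self-dual $m$-by-$m$ matrices $A$ and $H$, let
$d_{A}(H)=\frac{d}{dt}\Det(A+tH)\big|_{t=0}$. By (D1), this is linear in $H$
and satisfies Euler's identity
\begin{equation}
d_{A}(A)=m\Det A.  \label{euler}
\end{equation}

\begin{lemma}
\label{lemma_elimination}
Let $A$ be a self-dual $m$-by-$m$ matrix, $b$ a quaternion column of length
$m$, and $c\in\mathbb{C}$. Then $\Det(A+tbb^{\ast})$ is an affine function of
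$t\in\mathbb{C}$, and
\begin{align}
\Det\begin{pmatrix}A&b\\ b^{\ast}&c\end{pmatrix}
&=c\Det(A-bb^{\ast}/c)&&\text{if }c\neq0,  \label{schur}\\
\Det\begin{pmatrix}A&b\\ b^{\ast}&c\end{pmatrix}
&=c\Det A-d_{A}(bb^{\ast})&&\text{for all }c.  \label{border}
\end{align}
\end{lemma}

\textbf{Proof:} Formula (\ref{schur}) follows from (D2), (D3) and the
factorization
\begin{equation*}
\begin{pmatrix}A&b\\ b^{\ast}&c\end{pmatrix}
=\begin{pmatrix}1&b/c\\ 0&1\end{pmatrix}
\begin{pmatrix}A-bb^{\ast}/c&0\\ 0&c\end{pmatrix}
\begin{pmatrix}1&0\\ b^{\ast}/c&1\end{pmatrix}.
\end{equation*}
Write $\Det(A+tbb^{\ast})=\sum_{j}p_{j}t^{j}$, so that $p_{0}=\Det A$ and
$p_{1}=d_{A}(bb^{\ast})$. The right side of (\ref{schur}) is
$cp_{0}-p_{1}+p_{2}/c-p_{3}/c^{2}+\cdots$, and the left side is a polynomial
in $c$. Hence $p_{j}=0$ for $j\geq2$, and this polynomial is $cp_{0}-p_{1}$.
$\square$

\begin{corollary}
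\label{corollary_CB}
For quaternion columns $b_{1},\ldots,b_{n}$ of length $m$ and complex numbers
$t_{1},\ldots,t_{n}$,
\begin{equation*}
\Det\Big(\sum_{k=1}^{n}t_{k}b_{k}b_{k}^{\ast}\Big)
=\sum_{\substack{I\subset\{1,\ldots,n\}\\ |I|=m}}
\Big(\prod_{k\in I}t_{k}\Big)\Det\Big(\sum_{k\in I}b_{k}b_{k}^{\ast}\Big).
\end{equation*}
In particular, the left side vanishes if $n<m$.
\end{corollary}

\textbf{Proof:} The left side is a homogeneous polynomial of degree $m$, and
by the lemma it is affine in each $t_{k}$. So it is a linear combination of
the monomials $\prod_{k\in I}t_{k}$ with $|I|=m$. To find a coefficient, set
$t_{k}=1$ on $I$ and $t_{k}=0$ elsewhere. $\square$

If the $b_{k}^{\ast}$ are taken to be the rows of a matrix, this gives both
Theorem 2.1 and Corollary 2.2 of \cite{kargin14}.

\begin{corollary}
\label{corollary_positive}
If a matrix $C$ has real quaternion entries, then $\Det(C^{\ast}C)\geq0$.
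\end{corollary}

\textbf{Proof:} We use induction on the number of columns, starting from the
empty determinant $1$. Write $C=(B,v)$, where $v$ is the last column. Then
$C^{\ast}C$ is the matrix in the lemma with $A=B^{\ast}B$, $b=B^{\ast}v$ and
$c=v^{\ast}v\geq0$. If $c=0$, then $v=0$ and the determinant is zero by (D2).
If $c>0$, then $A-bb^{\ast}/c=G^{\ast}G$ for the real quaternion matrix
$G=B-vb^{\ast}/c$, and (\ref{schur}) completes the induction. $\square$

\section{Construction of Pfaffian point fields}
\label{section_existence}

\begin{proposition}
\label{prop_projection}
Let $u_{k}$, $k\in I$, be $N$ orthonormal quaternion functions, and suppose
that $K_{I}$ is positive. Then $R_{N}[K_{I}]/N!$ is a probability density on
$\Lambda^{N}$, and $N$ points with this joint density form a Pfaffian point
field with kernel $K_{I}$.
\end{proposition}

\textbf{Proof:} Write $R_{m}=R_{m}[K_{I}]$. Fix $m\geq0$ and
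$x=(x_{1},\ldots,x_{m})$, and put
\begin{equation*}
A=\big(K_{I}(x_{i},x_{j})\big)_{i,j},\qquad
b(y)=\big(K_{I}(x_{i},y)\big)_{i},\qquad c(y)=K_{I}(y,y).
\end{equation*}
Since $u_{k}u_{k}^{\ast}=u_{k}^{\ast}u_{k}$, we have $\int c\,d\mu=N$. We also
have $\int bb^{\ast}d\mu=A$, because the $(i,j)$ entry of this integral is
\begin{equation*}
\sum_{k,l\in I}u_{k}(x_{i})\Big(\int u_{k}^{\ast}u_{l}\,d\mu\Big)
u_{l}^{\ast}(x_{j})=K_{I}(x_{i},x_{j}).
\end{equation*}
Integrating (\ref{border}) over $y$ and using (\ref{euler}), we obtain Dyson's
relation
\begin{equation}
\int R_{m+1}(x,y)\,d\mu(y)=N\Det A-d_{A}(A)=(N-m)R_{m}(x).  \label{dyson}
\end{equation}

The function $R_{N}/N!$ is non-negative, and it is symmetric by (D3). By
(\ref{dyson}), its integral over the last $N-m$ variables is
$\frac{(N-m)!}{N!}R_{m}$. The case $m=0$ shows that it is a probability
density. For $1\leq m\leq N$ the sum in (\ref{def_field}) has $N!/(N-m)!$
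identically distributed terms, so (\ref{def_field}) holds. For $m>N$ the sum
is empty, and $R_{m}=0$ by Corollary \ref{corollary_CB} applied to the $N$
columns $(u_{k}(x_{i}))_{i}$. $\square$

\medskip

\textbf{Proof of Theorem \ref{theorem_main}:} The matrix
$(K_{I}(x_{i},x_{j}))$ equals $C^{\ast}C$, where $C_{kj}=u_{k}^{\ast}(x_{j})$
and $k\in I$. Thus (a) implies (b) by Corollary \ref{corollary_positive}.
Under (b), Proposition \ref{prop_projection} provides the fields
$\mathcal{X}_{I}$. Since $\mathbb{E}|S|=\sum_{k}\lambda_{k}<\infty$, the set
$S$ is almost surely finite, and $\mathcal{X}_{S}$ has the stated expected
number of points.

By conditioning on $S$, the correlation functions of $\mathcal{X}_{S}$ are
$\mathbb{E}R_{m}[K_{S}]$. Let $K^{(n)}$ be the $n$-th partial sum in
(\ref{diagonal_form}). We apply Corollary \ref{corollary_CB} to the columns
$b_{k}=(u_{k}(x_{i}))_{i}$, first with weights $\mathbf{1}_{\{k\in S\}}$ and
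then with weights $\lambda_{k}$:
\begin{equation*}
\mathbb{E}R_{m}[K_{S}]
=\mathbb{E}\sum_{|I|=m}\mathbf{1}_{\{I\subset S\}}R_{m}[K_{I}]
=\sum_{|I|=m}\lambda_{I}R_{m}[K_{I}]
=\lim_{n\to\infty}R_{m}[K^{(n)}].
\end{equation*}
All terms are non-negative, which justifies the interchanges. On the diagonal,
the series (\ref{diagonal_form}) has non-negative terms with integrals
$\lambda_{k}$, so it converges for $\mu$-almost every point. Hence, for
$\mu^{m}$-almost every $x$, all the entries $K^{(n)}(x_{i},x_{j})$ converge to
$K(x_{i},x_{j})$. By continuity of $\Det$, the limit above is $R_{m}[K]$.
$\square$

\section{Number of points for finite-rank kernels}
\label{section_number}

\textbf{Proof of Theorem \ref{theorem_number}:} We claim that for every
self-dual kernel $K$ of finite rank, whether or not it defines a field,
\begin{equation}
F_{m}(K):=\int_{\Lambda^{m}}R_{m}[K]\,d\mu^{m}=m!\sum_{|I|=m}\lambda_{I},
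\label{factorial_moments}
\end{equation}
where $I$ runs over subsets of $\{1,\ldots,r\}$. The integral converges
absolutely, since in each term of the expanded Pfaffian each variable occurs
in exactly two square-integrable factors.

We use induction on $m$, the case $m=0$ being trivial. Let
$L(x,z)=\int K(x,y)K(y,z)\,d\mu(y)$. The kernel $K+sL$ is self-dual and has
finite rank. Up to zeros, its eigenvalues are $\lambda_{k}+s\lambda_{k}^{2}$.
Also, $\int K(y,y)\,d\mu(y)$ is half the trace of the operator on
$L^{2}(\Lambda;\mathbb{C}^{2})$, so it equals $\sum_{k}\lambda_{k}$. Define
$A$, $b$ and $c$ as in the proof of Proposition \ref{prop_projection}, with
$K$ in place of $K_{I}$. Now $\int bb^{\ast}d\mu=(L(x_{i},x_{j}))$.
Integrating (\ref{border}) over $y$ and then over $x$, we get
\begin{align*}
F_{m+1}(K)&=\Big(\sum_{k}\lambda_{k}\Big)F_{m}(K)
-\frac{d}{ds}F_{m}(K+sL)\Big|_{s=0}\\
&=m!\sum_{|I|=m}\lambda_{I}\Big(\sum_{k}\lambda_{k}
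-\sum_{k\in I}\lambda_{k}\Big)=(m+1)!\sum_{|I|=m+1}\lambda_{I}.
\end{align*}
The derivative commutes with the integral because the integrand is a
polynomial in $s$ with integrable coefficients. This proves
(\ref{factorial_moments}).

If $K$ is the kernel of a field, then (\ref{def_field}) with $f=1$ gives
$\mathbb{E}\binom{\mathcal{N}}{m}=\sum_{|I|=m}\lambda_{I}$. The case $m=r+1$
shows that $\mathcal{N}\leq r$ almost surely. By the binomial theorem,
$\mathbb{E}(1+z)^{\mathcal{N}}=\prod_{k}(1+z\lambda_{k})$, and $z=e^{it}-1$
gives (\ref{char_function}).

When the eigenvalues lie in $[0,1]$, formula (\ref{char_function}) says that
$\mathcal{N}$ is distributed as a sum of independent Bernoulli variables. The
proof now ends as in \cite{hkpv06} and \cite{kargin14}. The centered summands
are bounded by $1$ and the variance tends to infinity, so Lindeberg's
condition holds and the CLT follows. $\square$

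\appendix

\section{Quaternion determinants and Pfaffians}

The assignments
\begin{equation*}
\varphi(\mathbf{i})=\begin{pmatrix}0&i\\ i&0\end{pmatrix},\quad
\varphi(\mathbf{j})=\begin{pmatrix}0&-1\\ 1&0\end{pmatrix},\quad
\varphi(\mathbf{k})=\begin{pmatrix}i&0\\ 0&-i\end{pmatrix}
\end{equation*}
identify the quaternions with the algebra of complex $2$-by-$2$ matrices. We
apply $\varphi$ to matrices entry by entry. Let $J$ denote a block-diagonal
matrix of the appropriate size with blocks
$\left(\begin{smallmatrix}0&1\\ -1&0\end{smallmatrix}\right)$. Every square
quaternion matrix $T$ satisfies
\begin{equation}
J\varphi(T^{\ast})=\varphi(T)^{t}J,  \label{duality}
\end{equation}
as one checks on $1,\mathbf{i},\mathbf{j},\mathbf{k}$. In particular,
$J\varphi(A)$ is antisymmetric when $A$ is self-dual. For such $A$, Dyson
showed that Moore's determinant is
\begin{equation}
\Det A=\Pf\big(J\varphi(A)\big).  \label{det_pf}
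\end{equation}
(See \cite{dyson70} or Proposition 6.1.5 in \cite{forrester10}.) This identity
is the reason why the fields are called Pfaffian, and the reader may take it
as the definition of $\Det$.

Properties (D1) and (D2) hold because the Pfaffian of order $2m$ is a
homogeneous polynomial of degree $m$ and is multiplicative over diagonal
blocks. Next, (\ref{duality}) and the rule $\Pf(U^{t}WU)=\det U\,\Pf W$ give
$\Det(T^{\ast}AT)=\det\varphi(T)\,\Det A$. If $T$ is triangular with ones on
the diagonal, then so is $\varphi(T)$. If $T$ is a permutation matrix, then
$\det\varphi(T)=(\det T)^{2}=1$. This proves (D3).

Finally, we recall why the eigenvalues of a finite-rank self-dual kernel come
in pairs. This is Kramers' degeneracy, and it is needed only for Theorem
\ref{theorem_number}. Let $\mathcal{K}$ be the operator on
$L^{2}(\Lambda;\mathbb{C}^{2})$ with kernel $\varphi(K(x,y))$. The bilinear
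form $\omega(f,g)=\int f^{t}Jg\,d\mu$ is antisymmetric and non-degenerate, and
$\omega(\mathcal{K}f,g)=\omega(f,\mathcal{K}g)$ by (\ref{duality}). Since
$\mathcal{K}$ has finite rank, the space is the direct sum of finitely many
generalized eigenspaces, and the projections onto them are polynomials in
$\mathcal{K}$. These subspaces are therefore $\omega$-orthogonal, so $\omega$
is non-degenerate on each of them. Those with non-zero eigenvalue have finite
dimension, which must then be even.

\end{document}
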